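# Bounding Replaces Exploration in Entropy-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about a task often takes the form of double-sided bounds on its optimal value function. Clipping to such bounds speeds up tabular soft $Q$-learning, but their worth under function approximation has been unclear. We show that they remove the need for strategic exploration. Given bounds of width $W$ at inverse temperature $\beta$, and any class $\Pi$ containing the optimal policy, an agent can reach squared Hellinger error $\varepsilon$ in
$$O\big(e^{\beta W}(1+\beta W+\beta\sigma)^2\log|\Pi|\,/\,\varepsilon\big)$$
episodes, where $\sigma$ is the noise level of the return. No resets, coverage, Bellman completeness or conditions on the dynamics are needed. The states, actions and horizon enter only through $\sigma$. A lower bound matches this rate up to a factor of order $(\beta W)^3$. We also give a convex training loss with a global guarantee when transitions are deterministic or can be resampled.

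## 1 Introduction

An agent rarely meets a new task knowing nothing about it. Earlier tasks, composed subtasks and pretrained critics all provide estimates of the optimal action-value function $Q^*$. Adamczyk et al. (2024) showed that in entropy-regularized reinforcement learning (RL), every such estimate yields double-sided bounds on $Q^*$. Clipping to these bounds gave large gains in their tabular experiments and smaller gains with neural networks. They suggested that "clipping is all you need", and left open how to carry the benefit over to function approximation.

The main statistical obstacle in that setting is exploration. Even when a small function class contains $Q^*$, an agent may need exponentially many episodes to find it. Existing guarantees therefore add structural assumptions on the environment. This leads to a sharper form of the question. **Can bounds on $Q^*$ take the place of these assumptions, and how tight must they be?**

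We show that they can, and that the price is $e^{\beta W}$. For constant $\beta W$ and $\beta\sigma$, one episode of interaction is worth a constant fraction of a demonstration by the optimal policy. This holds although the bounds do not come close to determining that policy. They allow a constant-factor error in every action probability, so a policy built from them can be exponentially unlikely to produce a typical optimal trajectory.

Our method compares two policies along an episode generated by one of them. Consulting the bounds at every step would accumulate their error. Waiting until the episode ends would require exponentially large importance weights. We consult the bounds *once*, at the first time the two likelihoods differ by a factor of $e^{\beta W+4}$. At that time the disagreement between the policies outweighs the error of the bounds, while the earlier importance weights are still moderate. The optimal policy wins every such comparison, and self-play finds it.

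**Main contributions**

1. An algorithm that learns from bounds and ordinary episodes in any stochastic environment. It tolerates a misspecified class, and needs the bounds to hold only along most optimal trajectories (Theorem 1).
2. Polylogarithmic regret for clipped $Q$-function classes under realizability alone (Corollary 1).
3. A nearly matching lower bound (Theorem 2).
4. A convex loss, containing a soft clipping term, for which gradient descent has a dimension-free global guarantee (Theorem 3).

## 2 Preliminaries

We consider an entropy-regularized MDP $\langle\mathcal S,\mathcal A,p,r,\gamma,\beta,\pi_0\rangle$ with standard Borel state and action spaces, bounded and possibly random rewards, and a known prior policy $\pi_0$. For a bounded function $f(s,a)$, define its soft state value, Boltzmann policy and Bellman residual:
$$V_f(s)=\tfrac1\beta\log\mathbb E_{a\sim\pi_0}e^{\beta f(s,a)},\qquad \frac{d\pi_f}{d\pi_0}=e^{\beta(f-V_f)},\qquad \Delta_f(s,a)=\mathbb E[r+\gamma V_f(s')]-f(s,a).$$
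The optimal value function $Q^*$ has zero residual. We write $V^*$ and $\pi^*$ for its state value and policy.

**Episodes.** An episode starts at a random nonterminal state $s_1$. After action $a_t$ the agent observes $r_t$ and $s_{t+1}$. With probability $1-\gamma$, the state $s_{t+1}$ is then replaced by a terminal state $\bot$. We allow two cases:

- $\gamma<1$, and $H=(1-\gamma)^{-1}$.
- $\gamma=1$, time is part of the state, and $\bot$ is reached within $H$ steps.

Let $T$ be the first time with $s_T=\bot$. At $\bot$ there is a single dummy action, and all value functions and bounds vanish. Except in Section 4.1, the agent cannot reset to a state or resample a transition.

The policies we use have positive densities with respect to $\pi_0$. The likelihood of a prefix is
$$D^\pi_t=\prod_{i\le t}\frac{d\pi}{d\pi_0}(a_i|s_i),\qquad D_0^\pi=1 .$$
The objective is $J(\pi)=\mathbb E_\pi[\sum_{t<T}r_t-\beta^{-1}\log D^\pi_T]$. Writing $\mathbb E_0$ for expectation under $\pi_0$, we measure distance by the squared Hellinger distance between the laws of whole episodes:
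$$h^2(\pi,\pi')=\mathbb E_0\Big(\sqrt{D_T^\pi}-\sqrt{D_T^{\pi'}}\Big)^2 .$$

**Bounds and noise.** The agent is given bounded functions $L\le U$ with $U-L\le W$. They *hold at $s$* if $L(s,a)\le Q^*(s,a)\le U(s,a)$ for all $a$. They need not satisfy any Bellman inequality. For example, Theorem 1 of Adamczyk et al. (2024) turns any $f$ into bounds with $W=\gamma H(\sup\Delta_f-\inf\Delta_f)$.

The noise in the return is the martingale
$$M_t=\sum_{i<t}\xi_i,\qquad \xi_i=r_i+V^*(s_{i+1})-Q^*(s_i,a_i).$$
Let $\sigma$ be any known number such that $|\xi_i|\le\sigma$ always, and define
$$p_{\rm bad}=\mathbb P_{\pi^*}\big(\text{for some }t\le T,\text{ the bounds fail at }s_t\text{ or }|M_t|>\sigma\big).$$
With valid bounds, a deterministic finite-horizon task has $\sigma=p_{\rm bad}=0$. Lemma D gives a choice of $\sigma$ for stochastic tasks. Throughout, we set
$$w=\beta W,\qquad \kappa=w+4,\qquad K=e^\kappa,\qquad R=1+w/2+2\beta\sigma .$$

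## 3 Prior Work

We compare earlier work in three respects: i) what it assumes about the environment and the function class, ii) whether it needs resets, and iii) whether the error of a prior estimate remains in the final policy.

Bounds on soft value functions were derived for composed tasks by Haarnoja et al. (2018) and Adamczyk et al. (2023), and for arbitrary estimates by Adamczyk et al. (2024). These papers do not give a sample complexity for learning with the bounds. Golowich & Moitra (2022) analyze value advice in tabular problems. Sun et al. (2018) and Cheng et al. (2021) use an imperfect value function to shorten the horizon by a fixed amount, which leaves a bias that depends on its error.

Without side information, realizability does not suffice for sample-efficient RL (Krishnamurthy et al., 2016; Weisz et al., 2021). Positive results assume low Bellman rank (Jiang et al., 2017), low Bellman eluder dimension with completeness (Jin et al., 2021), or coverability with either completeness or resets (Xie et al., 2023; Mhammedi et al., 2024).

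Results for regularized RL carry similar conditions. The logarithmic regret of Zhao et al. (2025) scales with an eluder dimension. Xie et al. (2024) assume deterministic transitions and pay a coverability-type coefficient. The multi-turn algorithm of Foster et al. (2025) uses linear policies and resets. Zhou et al. (2025) need only realizability of a return distribution, but assume deterministic transitions, and their bound can be exponential in $\beta$ times the full range of returns. More recently, Liu (2026a,b) studies tabular problems with stochastic transitions, and van der Laan & Kallus (2025) analyze soft fitted $Q$-iteration without completeness through occupancy reweighting. Planners for general state spaces require a simulator (Grill et al., 2019; Meunier et al., 2025).

The closest assumption to ours is that of Rohatgi et al. (2025). Building on Sinclair & Jerrum (1989), they sample from $\pi^*$ using a soft value estimate with bounded error. Their method works at inference time and needs no function class, but it relies on deterministic transitions and backtracking.

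Our algorithm borrows several ideas:

- the path identity of Nachum et al. (2017);
- the stopping rule of Wald's (1945) sequential test, which here plays a role similar to ratio clipping in PPO (Schulman et al., 2017);
- estimation through robust pairwise comparisons (Baraud et al., 2017);
- no-regret play in an antisymmetric game (Dudík et al., 2015);
- polynomial multiplicative updates (Cesa-Bianchi et al., 2007; Catoni, 2012).

The new ingredient is a comparison that $\pi^*$ wins despite a biased critic and that can be evaluated from the opponent's episodes. To our knowledge, Theorem 1 is the first guarantee that turns value bounds of fixed width into arbitrarily accurate policies from ordinary episodes, under realizability alone and with unrestricted stochastic dynamics.

## 4 Results

Let $\hat Q=(L+U)/2$. The bootstrapped return
$$Y_t=\beta\Big(\sum_{i<t}r_i+\hat Q(s_t,a_t)-V_{\hat Q}(s_1)\Big)$$
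equals $\log D_t^{\pi^*}$ up to zero-mean noise and the error of the bounds (Lemma A).

To compare an incumbent $\pi$ with a challenger $\pi'$, write $D_t=D_t^\pi$, $D'_t=D_t^{\pi'}$ and $Z_t=D'_t/D_t$. Define
$$\tau=\min\{t:|\log Z_t|\ge\kappa\}\wedge T,\qquad X_t=\mathrm{clip}_R\Big(Y_t-\log\max\Big\{\sqrt{D_tD'_t},\ \frac{D_t}{\sqrt K},\ \frac{D'_t}{\sqrt K}\Big\}\Big),$$
where $\mathrm{clip}_R$ projects onto $[-R,R]$. The challenger's gain is
$$g(\pi',\pi)=\mathbb E_{\pi'}X_\tau-\mathbb E_\pi X_\tau .$$
Both $\tau$ and $X_\tau$ are symmetric in the two policies, so $g(\pi',\pi)=-g(\pi,\pi')$.

From one episode of $\pi$, we estimate the gain by
$$G(\pi',\pi)=\sum_{t\le\tau}\ \mathbb E_{a_t\sim\pi(\cdot|s_t)}\big[\mathbf 1\{\tau=t\}\,(Z_t-1)\,X_t\big].\tag{1}$$
In the $t$-th term, the history through $s_t$ is held fixed and only the last action is averaged out. This average involves only known functions, so it needs no further interaction. It keeps the variance small even when $Z_t$ jumps far past the threshold.

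> **Algorithm 1 (Self-play with bounds).** The input is a countable policy class $\Pi$ with a prior $q_1$. Set $\eta=1/(90KR^2)$. For $k=1,2,\dots$:
>
> 1. Draw $\pi_k\sim q_k$ and run it for one episode.
> 2. For every $\pi'\in\Pi$, compute $G_k(\pi')=G(\pi',\pi_k)$ from that episode.
> 3. Set $q_{k+1}(\pi')\propto q_k(\pi')\big(1+\eta G_k(\pi')+\eta^2G_k(\pi')^2\big)$.

> **Theorem 1.** Fix any $\pi^\circ\in\Pi$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n$ simultaneously,
> $$\frac1n\sum_{k=1}^n\mathbb E_{\pi\sim q_k}h^2(\pi,\pi^*)\le 720\,KR^2\left(\frac1n\log\frac{1}{q_1(\pi^\circ)\,\delta^2}+h^2(\pi^\circ,\pi^*)+p_{\rm bad}\right).\tag{2}$$
> The expectation of the left side satisfies the same bound with $\delta$ replaced by $1$.

The proof is in Appendix A. Suppose that $\pi^*\in\Pi$, the prior is uniform, and $p_{\rm bad}=0$. A uniformly chosen iterate then has expected error $O(KR^2\log|\Pi|/n)$. Maximum likelihood on $n$ demonstrations from $\pi^*$ has error $O(\log|\Pi|/n)$ (Foster et al., 2024). So the bounds substitute for the demonstrator at a cost of a factor $KR^2$.

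The quantity $p_{\rm bad}$ refers only to trajectories of $\pi^*$. The bounds may be arbitrarily wrong at other states, even ones the learner visits often. In particular, the theorem applies to any estimate $\hat Q$: take $L,U=\hat Q\mp W/2$ and treat $W$ as a tuning parameter.

For a class of $Q$-functions, hard clipping turns Theorem 1 into a regret bound (Appendix B).

> **Corollary 1.** Suppose that the bounds hold everywhere, rewards lie in $[0,V_{\max}]$, and the expected remaining reward is at most $V_{\max}$ from every state-action pair under every policy. Let $\mathcal F$ be a finite class with $\min_{f\in\mathcal F}\|f-Q^*\|_\infty\le\varepsilon_{\rm app}$. Clip each $f\in\mathcal F$ to $[L,U]$. Run Algorithm 1 on the resulting Boltzmann policies for $n\ge2$ episodes, with the uniform prior and $\sigma=5V_{\max}\lceil\log n\rceil$. Then, for an absolute constant $C$,
> $$\mathbb E\sum_{k=1}^n\big(J(\pi^*)-J(\pi_k)\big)\le C\,e^{\beta W}\Big(\frac1\beta+WH\Big)\big(1+\beta W+\beta V_{\max}\log n\big)^2\Big(\log(e|\mathcal F|)+nH\beta^2\varepsilon_{\rm app}^2\Big).$$

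Infinite classes are handled by a sup-norm cover at scale $1/(\beta\sqrt{nH})$. For a realizable class that is Lipschitz in $d$ bounded parameters, such as a neural network, the last factor becomes $d$ times a logarithm.

The dependence of Theorem 1 on the width, the noise, the class size and $n$ is nearly optimal (Appendix C).

> **Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $w\ge2$, $\sigma\ge0$, $N\ge e^w$ and $n\ge1$. There is a family of at most $N$ finite-horizon tasks with two actions, common deterministic transitions, common valid bounds of width $W$, and $p_{\rm bad}=0$, such that the following holds. Any algorithm that knows the family and outputs $\hat\pi$ after $n$ episodes has, on some task in the family,
> $$\mathbb E\,h^2(\hat\pi,\pi^*)\ge c\,\min\Big\{1,\ \frac{KR^2\log N}{w^3\,n}\Big\}.$$

Taking $\Pi$ to be the optimal policies of the family, the two theorems determine the minimax rate up to a factor $O(w^3)$. In the worst case, bounds make realizable problems learnable at polynomial cost exactly when $\beta W$ is at most logarithmic in the other parameters.

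### 4.1 Extension to Gradient-Based Training

Algorithm 1 updates a weight for every member of $\Pi$. We now give a method that needs only gradients.

Let $\mathcal A$ be finite. Let $Q_\theta=Q_0+\langle\theta,\phi\rangle$, where $Q_0$ is a fixed bounded function, the features lie in a Hilbert space with $\|\phi(s,a)\|\le1$, and $\|\theta\|\le B$. This includes kernel methods and linearized networks.

Suppose that at each visited pair the agent has $n_{\mathcal S}$ independent samples $(r^j,s^j)$ of the reward and next state, counting the transition actually taken. Let $v^2$ bound the variance of $r^j+\gamma V^*(s^j)$. With deterministic transitions and rewards, $v=0$ and $n_{\mathcal S}=1$ suffices. Define
$$\hat\Delta_t(\theta)=\frac1{n_{\mathcal S}}\sum_j\big(r^j+\gamma V_{Q_\theta}(s^j)\big)-Q_\theta(s_t,a_t),$$
and assign to an episode the loss
$$\mathcal L(\theta)=V_{Q_\theta}(s_1)+K\sum_{t<T}\Big[\big(\hat\Delta_t(\theta)\big)_++\max_a\big(L(s_t,a)-Q_\theta(s_t,a)\big)_+\Big].\tag{3}$$
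This loss is convex in $\theta$. Its first two terms are a penalized form of the linear programming approach (de Farias & Van Roy, 2003). The last is a one-sided version of the soft clipping loss of Adamczyk et al. (2024), and it is the term that makes on-policy data sufficient.

> **Theorem 3.** Suppose that the bounds hold everywhere and that $\|Q_{\theta^\circ}-Q^*\|_\infty\le\varepsilon_{\rm app}$ for some $\|\theta^\circ\|\le B$. Start from $\theta_1=0$. In episode $k$, run $\pi_k=\pi_{Q_{\theta_k}}$ and take one projected subgradient step on (3) with step size $B/(6KH\sqrt n)$. Then
> $$\frac1n\sum_{k=1}^n\mathbb E\,h^2(\pi_k,\pi^*)\le\beta KH\Big(\frac{6B}{\sqrt n}+4\varepsilon_{\rm app}+\frac{v}{\sqrt{n_{\mathcal S}}}\Big).$$

The proof is in Appendix D. The method uses no exploration bonus, and the guarantee does not depend on the feature dimension.

## 5 Examples

We report no numerical experiments. Two examples show why the results do not follow from standard arguments.

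**Bounds do not provide coverage.** Take $\beta=\gamma=1$, actions $\pm1$, a uniform prior and horizon $H$, and let the state record the history. For a hidden $x\in\{\pm1\}^H$, let $r_t=x_ta_t/2$. The bounds $(H-t)\log\cosh\frac12\pm\frac12$ have width $1$ and hold for every $x$. The Boltzmann policies of $L$, $U$ and $\hat Q$ are all uniform.

The optimal policy plays $x_t$ with probability $e/(1+e)>0.73$. So each of the $2^H$ action sequences has probability above $0.73^H$ under some candidate. Whatever the data distribution, some candidate therefore has a density ratio above $1.46^H$.

This example is easy to solve by other means, but the rewards need not be so simple. For any dynamics, every $f$ between $L$ and $U$ is the optimal value function for the reward $f-\gamma\mathbb E V_f(s')$ (Cao et al., 2021). Theorem 1 covers all of these tasks.

**Clipping the usual regression targets is not enough.** Let $\gamma=1$ and let all rewards be zero, so that $Q^*=0$. Use the bounds $[0,W]$. Each of two initial actions starts a chain of three state-action pairs. Let $f$ take the values $(W,\frac23W,\frac13W)$ on the first chain and $0$ on the second.

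The Bellman targets of $f$ on the first chain are $(\frac23W,\frac13W,0)$, so clipping is inactive. Their total squared distance is $\frac39W^2$ from $f$ and $\frac59W^2$ from $Q^*$. On-policy fitted iteration over $\{f,Q^*\}$ therefore never leaves $f$, although $\pi_f\ne\pi^*$.

## 6 Discussion

We have determined, up to a factor polynomial in $\beta W$, what double-sided bounds are worth under general function approximation. Bounds whose width is comparable to the temperature $1/\beta$ make realizability sufficient for learning, whatever the dynamics. For wider bounds the cost grows exponentially, and no algorithm avoids this. Since the bounds need no Bellman consistency, valid bounds from different sources can be intersected freely to reduce $W$.

Three questions remain open:

1. Algorithm 1 takes time linear in $|\Pi|$, while Theorem 3 needs resampling in stochastic environments. We do not know a polynomial-time method for parametric classes that uses only ordinary stochastic episodes.
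2. We have not shown that the factor $H$ in Corollary 1 is optimal.
3. The gap of $w^3$ between Theorems 1 and 2 remains to be closed.

## References

- Adamczyk, Makarenko, Arriojas, Tiomkin, Kulkarni (2023). Bounding the optimal value function in compositional reinforcement learning. *UAI*.
- Adamczyk, Makarenko, Tiomkin, Kulkarni (2024). Boosting soft Q-learning by bounding. *RLC*.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Baraud, Birgé, Sart (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.*
- Cao, Cohen, Szpruch (2021). Identifiability in inverse reinforcement learning. *NeurIPS*.
- Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*
- Cesa-Bianchi, Mansour, Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.*
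- Cheng, Kolobov, Swaminathan (2021). Heuristic-guided reinforcement learning. *NeurIPS*.
- de Farias, Van Roy (2003). The linear programming approach to approximate dynamic programming. *Oper. Res.*
- Dudík, Hofmann, Schapire, Slivkins, Zoghi (2015). Contextual dueling bandits. *COLT*.
- Foster, Block, Misra (2024). Is behavior cloning all you need? *NeurIPS*.
- Foster, Mhammedi, Rohatgi (2025). Is a good foundation necessary for efficient reinforcement learning? *COLT*.
- Golowich, Moitra (2022). Can Q-learning be improved with advice? *COLT*.
- Grill, Darwiche Domingues, Ménard, Munos, Valko (2019). Planning in entropy-regularized Markov decision processes and games. *NeurIPS*.
- Haarnoja et al. (2018). Composable deep reinforcement learning for robotic manipulation. *ICRA*.
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
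- Jin, Liu, Miryoosefi (2021). Bellman eluder dimension. *NeurIPS*.
- Krishnamurthy, Agarwal, Langford (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Liu (2026a). Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.
- Liu (2026b). Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603.
- Meunier, Reisinger, Zhang (2025). Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.
- Mhammedi, Foster, Rakhlin (2024). The power of resets in online reinforcement learning. *NeurIPS*.
- Nachum, Norouzi, Xu, Schuurmans (2017). Bridging the gap between value and policy based reinforcement learning. *NeurIPS*.
- Rohatgi et al. (2025). Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149.
- Schulman et al. (2017). Proximal policy optimization algorithms. arXiv:1707.06347.
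- Sinclair, Jerrum (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. Comput.*
- Sun, Bagnell, Boots (2018). Truncated horizon policy search. *ICLR*.
- van der Laan, Kallus (2025). Soft fitted Q-iteration without Bellman completeness. arXiv:2512.23927.
- Wald (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.*
- Weisz, Amortila, Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Xie et al. (2024). Exploratory preference optimization. arXiv:2405.21046.
- Zhao, Ye, Xiong, Gu, Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML*.
- Zhou et al. (2025). Q♯: provably optimal distributional RL for LLM post-training. arXiv:2502.20548.
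- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Proof of the Main Result

Let $\mathcal H_t$ be the history through $(s_t,a_t)$, and $\mathcal H_t^-$ the history through $s_t$. On $\mathcal H_t^-$, the law $\mathbb P_\pi$ has density $D^\pi_{t-1}$ with respect to $\mathbb P_{\pi_0}$. Since $T$ is almost surely finite under every policy, the density on $\mathcal H_\tau$ is $D^\pi_\tau$ for every stopping time $\tau\le T$.

For two policies with stopped likelihoods $D,D'$, we will use
$$\mathbb E_0(\sqrt D-\sqrt{D'})^2\ \le\ h^2(\pi,\pi')\ \le\ \mathbb E_0\big[(\sqrt D-\sqrt{D'})^2;\tau=T\big]+\mathbb E_0\big[D+D';\tau<T\big].\tag{4}$$
The left inequality is data processing. The right one applies $(\sqrt x-\sqrt y)^2\le x+y$ on $\{\tau<T\}$. Numerical estimates below use $K\ge e^4>54$.

We begin with the path identity.

> **Lemma A.** For bounded $f$, let $\xi^f_i=r_i+V_f(s_{i+1})-f(s_i,a_i)$. Under every policy, $\mathbb E[\xi_i^f\mid\mathcal H_i]=\Delta_f(s_i,a_i)$. For $t\le T$,
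> $$\log D_t^{\pi_f}=\beta\Big(\sum_{i<t}r_i+f(s_t,a_t)-V_f(s_1)-\sum_{i<t}\xi_i^f\Big).$$

*Proof.* The first claim holds because the episode continues with probability $\gamma$ and $V_f(\bot)=0$. For the second, start from $\log D_t^{\pi_f}=\beta\sum_{i\le t}(f(s_i,a_i)-V_f(s_i))$. Substitute $f(s_i,a_i)=r_i+V_f(s_{i+1})-\xi_i^f$ for $i<t$ and telescope. ∎

Taking $f=Q^*$ gives
$$Y_t=\log D_t^{\pi^*}+\beta M_t+\epsilon_t-b,\qquad \epsilon_t=\beta(\hat Q-Q^*)(s_t,a_t),\quad b=\beta(V_{\hat Q}-V^*)(s_1).\tag{5}$$
Here $\epsilon_T=0$. Also $|\epsilon_t|\le w/2$ if the bounds hold at $s_t$, and $|b|\le w/2$ if they hold at $s_1$.

Next we control the estimator (1).

> **Lemma B.** For all $\pi,\pi'$, we have $\mathbb E_\pi G(\pi',\pi)=g(\pi',\pi)$ and $\mathbb E_\pi G(\pi',\pi)^2\le6KR^2h^2(\pi,\pi')$.

*Proof.* We have $G=\sum_{t\ge1}\mathbb E_\pi[\mathbf 1\{\tau=t\}(Z_t-1)X_t\mid\mathcal H_t^-]$, since the terms with $t>\tau$ vanish. The expected sum of absolute values is at most $R\,\mathbb E_\pi|Z_\tau-1|\le2R$. Hence $\mathbb E_\pi G=\mathbb E_\pi[(Z_\tau-1)X_\tau]=g(\pi',\pi)$.

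For the second moment, let $c_t=\mathbb E_\pi[\mathbf 1\{\tau=t<T\}\,|Z_t-1|\mid\mathcal H_t^-]$. Then
$$|G|\le R\sum_tc_t+R\,|Z_T-1|\,\mathbf 1\{\tau=T\}.$$
On $\{\tau\ge t\}$ we have $Z_{t-1}<K$, so
$$\mathbb E_\pi\Big[\sum_{u\ge t}c_u\,\Big|\,\mathcal H_t^-\Big]\le\mathbf 1\{\tau\ge t\}\,\mathbb E_\pi[Z_\tau+1\mid\mathcal H_t^-]=\mathbf 1\{\tau\ge t\}(Z_{t-1}+1)\le K+1.$$
Write $D,D'$ for the likelihoods at time $\tau$. Since $(\sum_t c_t)^2\le2\sum_tc_t\sum_{u\ge t}c_u$,
$$\mathbb E_\pi\Big(\sum_tc_t\Big)^2\le2(K+1)\,\mathbb E_0\big[|D'-D|;\tau<T\big]\le3K\,\mathbb E_0\big[(\sqrt{D'}-\sqrt D)^2;\tau<T\big].$$
The last step uses $|D'-D|=\coth(\frac14|\log Z_\tau|)(\sqrt{D'}-\sqrt D)^2$, together with $|\log Z_\tau|\ge4$ and $\coth1<1.32$.

On $\{\tau=T\}$ we have $Z_T=Z_{T-1}<K$. Therefore
$$\mathbb E_\pi[(Z_T-1)^2;\tau=T]\le(\sqrt K+1)^2\,\mathbb E_0\big[(\sqrt{D'}-\sqrt D)^2;\tau=T\big],$$
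and $(\sqrt K+1)^2\le3K$. Combine the two estimates using $(x+y)^2\le2x^2+2y^2$ and (4). ∎

The central step shows that a policy near $\pi^*$ wins against every incumbent that is far from it.

> **Lemma C.** For all $\pi,\pi^\circ$, with $\alpha=h^2(\pi^\circ,\pi^*)$,
> $$g(\pi^\circ,\pi)\ge0.45\,h^2(\pi,\pi^\circ)-18KR^2(\alpha+p_{\rm bad}).$$

*Proof.* Let $D,D^\circ,D^*$ be the likelihoods of $\pi,\pi^\circ,\pi^*$ at the stopping time $\tau$ of this comparison. Write $Z=D^\circ/D$ and $X=X_\tau$. Then $g(\pi^\circ,\pi)=\mathbb E_0[(D^\circ-D)X]$.

*Step 1: the noise cancels.* Let $\zeta$ be the first $t\le T$ at which the bounds fail at $s_t$ or $|M_t|>\sigma$, with $\zeta=\infty$ if there is none. Then $\{\zeta=t\}\in\mathcal H_t^-$. Define
$$\nu=\beta M_{\tau\wedge\zeta}-b\,\mathbf 1\{\zeta>1\},\qquad\psi=\mathrm{clip}_1\big(\tfrac12\log Z\big).$$
The stopped martingale is bounded by $2\sigma$, so it has mean zero under both policies. The other term of $\nu$ depends only on $s_1$ and is at most $w/2$ in absolute value. Hence
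$$\mathbb E_0[(D^\circ-D)\nu]=0,\qquad|\psi+\nu|\le R.\tag{6}$$
On $\{\zeta>\tau\}$, equation (5) reads $Y_\tau=\log D^*+\nu+\epsilon_\tau$, with $|\epsilon_\tau|\le w/2$.

*Step 2: a pointwise inequality.* Let $u=\log(D^*/D^\circ)$. Define an error term in four exhaustive cases:
$$\mathcal E=\begin{cases}2R&\text{(a) }\zeta\le\tau,\\ 2R\,\mathbf 1\{D^*<D^\circ/e\}&\text{(b) }\zeta>\tau,\ Z\ge K,\\ 2R\,\mathbf 1\{D^*>eD/K\}&\text{(c) }\zeta>\tau,\ Z\le1/K,\\ \min\{|u|,2R\}&\text{(d) }\zeta>\tau,\ \tau=T.\end{cases}$$
We claim that
$$(D^\circ-D)X\ge(D^\circ-D)(\psi+\nu)-|D^\circ-D|\,\mathcal E.\tag{7}$$
This is immediate when $\mathcal E=2R$, because $X$ and $\psi+\nu$ both lie in $[-R,R]$. Three situations remain.

- In case (b) with $u\ge-1$, the quantity clipped in $X$ is $u+\kappa/2+\epsilon_\tau+\nu\ge1+\nu$. So $X\ge\psi+\nu$, and $D^\circ-D>0$.
- In case (c) with $D^*\le eD/K$, it is $\log(D^*/D)+\kappa/2+\epsilon_\tau+\nu\le-1+\nu$. So $X\le\psi+\nu$, and $D^\circ-D<0$.
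- In case (d), $X=\mathrm{clip}_R(\frac12\log Z+u+\nu)$. This is within $\mathcal E$ of $\mathrm{clip}_R(\frac12\log Z+\nu)$, which is at least $\psi+\nu$ when $Z\ge1$ and at most $\psi+\nu$ when $Z\le1$.

This proves (7).

*Step 3: the signal.* Let $\Lambda=(D^\circ-D)^2/(D^\circ+D)$. We have $(D^\circ-D)/(D^\circ+D)=\tanh(\frac12\log Z)$ and $|\mathrm{clip}_1(y)|\ge|\tanh y|$. Hence $(D^\circ-D)\psi\ge\Lambda$. Also
$$|D^\circ-D|\,\mathcal E\le\tfrac12\Lambda+\tfrac12(D^\circ+D)\mathcal E^2.$$
With (6) and (7), this gives
$$g(\pi^\circ,\pi)\ge\tfrac12\mathbb E_0\Lambda-\tfrac12\mathbb E_0[(D^\circ+D)\mathcal E^2].\tag{8}$$
Always $\Lambda\ge(\sqrt{D^\circ}-\sqrt D)^2$. On $\{\tau<T\}$ we also have $\Lambda\ge\tanh^2(2)(D^\circ+D)\ge0.9(D^\circ+D)$. By (4), $\mathbb E_0\Lambda\ge0.9\,h^2(\pi,\pi^\circ)$.

*Step 4: the error.* The event $\{\zeta=t\le\tau\}$ lies in $\mathcal H_t^-$, and $Z_{t-1}>1/K$ on it. Summing over $t$ gives $\mathbb P_\pi(\zeta\le\tau)\le K\,\mathbb P_{\pi^\circ}(\zeta\le\tau)$. The triangle inequality in $L^2$ gives $\mathbb P_{\pi^\circ}(\zeta<\infty)\le2p_{\rm bad}+2\alpha$. So case (a) contributes at most
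$$8R^2(K+1)(\alpha+p_{\rm bad})\le9KR^2(\alpha+p_{\rm bad})$$
to $\mathbb E_0[(D^\circ+D)\mathcal E^2]$.

For the other cases, let $S=(\sqrt{D^*}-\sqrt{D^\circ})^2$ and $c_0=(1-e^{-1/2})^2>2/13$. Wherever $\mathcal E\ne0$:

- In case (b), $D^\circ+D\le2D^\circ$ and $S\ge c_0D^\circ$.
- In case (c), $D^*>eD/K\ge eD^\circ$. So $D^\circ+D\le2KD^*/e$ and $S\ge c_0D^*$.
- In case (d), $D^\circ+D\le(K+1)D^\circ$ and $\mathcal E^2\le4R^2\min\{u^2,1\}$, while $S=D^\circ(e^{u/2}-1)^2\ge c_0D^\circ\min\{u^2,1\}$.

In each case $(D^\circ+D)\mathcal E^2\le27KR^2S$, and $\mathbb E_0S\le\alpha$ by (4). Altogether, $\mathbb E_0[(D^\circ+D)\mathcal E^2]\le36KR^2(\alpha+p_{\rm bad})$. Substituting into (8) completes the proof. ∎

> **Theorem 1 (restated).** Algorithm 1 satisfies (2) for all $n$ with probability at least $1-\delta$, and in expectation with $\delta$ replaced by $1$.

*Proof.* Let $\Psi(x)=1+x+x^2$. It is positive, and $\Psi(x)\Psi(-x)=1+x^2+x^4\ge1$. Set
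$$A_k=\mathbb E_{\pi\sim q_k}h^2(\pi,\pi^\circ),\qquad\omega=18KR^2(\alpha+p_{\rm bad}),\qquad C_k=\sum_{\pi'}q_k(\pi')\Psi(\eta G_k(\pi')).$$
Write $\mathbb E_k$ for expectation given the first $k-1$ episodes.

Let $\pi,\pi'$ be independent draws from $q_k$. Antisymmetry gives $\mathbb E\,g(\pi',\pi)=0$. Since $h$ is a Hilbert-space distance, $\mathbb E\,h^2(\pi,\pi')\le2A_k$. Lemmas B and C now give
$$\mathbb E_kC_k\le1+12KR^2\eta^2A_k,\qquad\mathbb E_k\Psi(-\eta G_k(\pi^\circ))\le1-\eta(0.45A_k-\omega)+6KR^2\eta^2A_k.$$
The update satisfies $q_k(\pi^\circ)/q_{k+1}(\pi^\circ)\le C_k\Psi(-\eta G_k(\pi^\circ))$. Apply Cauchy–Schwarz, then $1+x\le e^x$, and note that $18KR^2\eta=0.2$. This yields
$$\mathbb E_k\sqrt{\frac{q_k(\pi^\circ)}{q_{k+1}(\pi^\circ)}}\le\exp\Big(-\frac\eta2\Big(\frac{A_k}4-\omega\Big)\Big).$$
Therefore
$$\Phi_n=\sqrt{\frac{q_1(\pi^\circ)}{q_{n+1}(\pi^\circ)}}\ \exp\Big(\frac\eta2\sum_{k\le n}\Big(\frac{A_k}4-\omega\Big)\Big)$$
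is a nonnegative supermartingale with $\Phi_0=1$. Since $q_{n+1}(\pi^\circ)\le1$,
$$\sum_{k\le n}A_k\le360KR^2\Big(\log\frac1{q_1(\pi^\circ)}+2\log\Phi_n\Big)+4n\omega.$$
By Ville's inequality, $\sup_n\Phi_n\le1/\delta$ with probability at least $1-\delta$. By Jensen's inequality, $\mathbb E\log\Phi_n\le0$. Both claims now follow from $h^2(\pi,\pi^*)\le2h^2(\pi,\pi^\circ)+2\alpha$. ∎

## B Regret Analysis

We first bound the noise.

> **Lemma D.** Under the reward assumptions of Corollary 1, $|\xi_i|\le2V_{\max}$. For every integer $j\ge1$, $\mathbb P_{\pi^*}(\max_t|M_t|>5jV_{\max})\le3^{-j}$.

*Proof.* Both $Q^*$ and $V^*$ take values in $[0,V_{\max}]$, which gives the first claim.

Write $Q_i=Q^*(s_i,a_i)$. Since $0\le V^*(s)\le\mathbb E_{a\sim\pi^*}Q^*(s,a)$, we have $V^*(s)^2\le\mathbb E_{a\sim\pi^*}Q^*(s,a)^2$. Hence, under $\pi^*$,
$$\mathbb E[\xi_i^2\mid\mathcal H_i]=\mathbb E[(r_i+V^*(s_{i+1}))^2\mid\mathcal H_i]-Q_i^2\le\mathbb E[3V_{\max}r_i+Q_{i+1}^2\mid\mathcal H_i]-Q_i^2.$$
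Summing from any stopping time shows that the remaining conditional variance of $M$ is at most $3V_{\max}^2$. By Kolmogorov's maximal inequality, $M$ then moves a further distance $3V_{\max}$ with conditional probability at most $1/3$. Including overshoot, each such move has size at most $5V_{\max}$. Exceeding $5jV_{\max}$ therefore takes at least $j$ successive moves. ∎

Clipping lets us pass from Hellinger distance to value.

> **Lemma E.** If $\|f-Q^*\|_\infty\le W$, then $J(\pi^*)-J(\pi_f)\le7(\beta^{-1}+4WH)\,h^2(\pi_f,\pi^*)$.

*Proof.* Let $\ell_t=\log(D_t^{\pi_f}/D_t^{\pi^*})$. Its increments are at most $2w$ in absolute value. Lemma A for $Q^*$ at time $T$ gives $\beta(J(\pi^*)-J(\pi_f))=\mathbb E_{\pi_f}\ell_T$.

Let $\tau=\min\{t:\ell_t\ge1\}\wedge T$ and $y=e^{-\ell_\tau/2}$. Since $\mathbb E_{\pi_f}y^2=1$,
$$\mathbb E_{\pi_f}\ell_T\le\mathbb E_{\pi_f}\big[\ell_\tau-1+y^2+2wH\,\mathbf 1\{\tau<T\}\big].$$
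On $\{\tau=T\}$ we have $y>e^{-1/2}$. The integrand then equals
$$(1-y)^2+2(y-1-\log y)\le(1+2/y)(1-y)^2\le7(1-y)^2.$$
On $\{\tau<T\}$ the integrand is at most $1+4wH$, and $(1-y)^2\ge1/7$. Finally, $\mathbb E_{\pi_f}(1-y)^2\le h^2(\pi_f,\pi^*)$ by (4). ∎

*Proof of Corollary 1.* Lemma D gives $p_{\rm bad}\le1/n$. Clipping to valid bounds does not increase the distance to $Q^*$, so some clipped $f$ has $\|f-Q^*\|_\infty\le\varepsilon_{\rm app}$. By Hoeffding's lemma, at every state,
$$\mathrm{KL}(\pi^*\|\pi_f)=\log\mathbb E_{\pi^*}e^{\beta(f-Q^*)}-\beta\,\mathbb E_{\pi^*}(f-Q^*)\le\beta^2\varepsilon_{\rm app}^2/2.$$
The chain rule and $h^2\le\mathrm{KL}$ give $h^2(\pi_f,\pi^*)\le H\beta^2\varepsilon_{\rm app}^2/2$. Apply Theorem 1 with $\pi^\circ=\pi_f$. Then apply Lemma E to each iterate, which is possible because every clipped function is within $W$ of $Q^*$. ∎

## C Proof of the Lower Bound

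*Proof of Theorem 2.* We embed independent copies of the bandit construction of Auer et al. (2002) in binary trees.

*The tasks.* Let $m$ be the largest power of two with $m\le e^w$, so that $m\ge4$. Set
$$d=\Big\lfloor\frac{\log N}{\log m}\Big\rfloor,\qquad\Gamma=\max\Big\{1,\frac{\sigma^2}{16W^2}\Big\},\qquad\rho=\min\Big\{1,\frac{dm\Gamma}{18n}\Big\}.$$
There are $d+1$ binary trees with $m$ leaves each, with $\gamma=1$ and a uniform prior. An episode starts at the root of tree $j\in\{1,\dots,d\}$ with probability $\rho/d$, and otherwise at the root of tree $0$. Only the last action, which selects a leaf, earns a reward.

Tasks are indexed by $x\in\{1,\dots,m\}^d$, so there are at most $N$ of them. Leaf $x_j$ of tree $j$ has mean reward $W$, and every other leaf has mean reward $0$. If $\sigma<4W$, rewards are deterministic. Otherwise they take the values $\pm\sigma/2$.

In both cases the bounds $[0,W]$ hold and the noise is at most $\sigma$, so $p_{\rm bad}=0$. In tree $j$, the optimal policy reaches $x_j$ with probability $e^w/(e^w+m-1)\ge1/2$.

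*Indistinguishability.* Fix $j$ and the other coordinates of $x$. Consider the null task in which all leaves of tree $j$ have mean $0$. Let $n_y$ be the expected number of visits to leaf $y$ of tree $j$ in the null task. The average of $n_y$ over $y$ is $n\rho/(dm)\le\Gamma/18$.

Let $\mathrm{TV}_y$ be the total variation distance between the transcripts of the null task and of the task with $x_j=y$.

- With deterministic rewards, $\Gamma=1$ and $\mathrm{TV}_y\le n_y$.
- With noisy rewards, each visit to $y$ contributes KL divergence $-\frac12\log(1-4W^2/\sigma^2)\le1/(4\Gamma)$. Pinsker's inequality gives $\mathrm{TV}_y\le\sqrt{n_y/(8\Gamma)}$.

In either case the average of $\mathrm{TV}_y$ is at most $1/12$.

*Conclusion.* Let $\hat p_j$ be the probability that $\hat\pi$ reaches $x_j$ from the root of tree $j$. For uniformly random $x$, the preceding bound gives $\mathbb E\hat p_j\le1/m+1/12\le1/3$. The function $z\mapsto(\sqrt{1/2}-\sqrt z)_+^2$ is convex and nonincreasing. Therefore
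$$\mathbb E\,h^2(\hat\pi,\pi^*)\ge\frac\rho d\sum_{j=1}^d\mathbb E\Big(\sqrt{1/2}-\sqrt{\hat p_j}\Big)_+^2\ge\frac\rho{60}.$$
Finally, $d\ge\log N/(2w)$, $m\ge K/(2e^4)$ and $R\le9w\sqrt\Gamma$. Substituting these into $\rho$ proves the theorem. ∎

## D Analysis of the Convex Loss

The following lemma shows that the on-policy loss controls the distance to $\pi^*$.

> **Lemma F.** Suppose that the bounds hold everywhere. For bounded $f$, let $u_f(s)=\max_a(L(s,a)-f(s,a))_+$. Then
> $$\frac{h^2(\pi_f,\pi^*)}\beta\le\mathbb E\big[V_f(s_1)-V^*(s_1)\big]+K\,\mathbb E_{\pi_f}\sum_{t<T}\big[(\Delta_f(s_t,a_t))_++u_f(s_t)\big].$$

*Proof.* Let $\ell_t=\log(D_t^{\pi^*}/D_t^{\pi_f})$ and $\tau=\min\{t:\ell_t\ge\kappa\}\wedge T$. Subtract the identities of Lemma A for $Q^*$ and for $f$ at time $\tau$, and take expectations under $\pi^*$. Optional stopping applies because the increments are bounded and $\mathbb ET<\infty$. We obtain
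$$\beta\,\mathbb E[V_f(s_1)-V^*(s_1)]+\beta\,\mathbb E_{\pi^*}\sum_{t<\tau}\Delta_f(s_t,a_t)=\mathbb E_{\pi^*}\big[\ell_\tau+\beta(f-Q^*)(s_\tau,a_\tau)\big].\tag{9}$$

On $\{\tau<T\}$ we have $\ell_\tau\ge w+4$ and $f-Q^*\ge-W-u_f$. The integrand on the right of (9) is then at least $4-\beta u_f(s_\tau)$.

On $\{\tau=T\}$ the integrand equals $\ell_T$. Write $D^*,D$ for the stopped likelihoods of $\pi^*,\pi_f$. The inequality $x\log(x/y)\ge(\sqrt x-\sqrt y)^2+x-y$ gives
$$\mathbb E_{\pi^*}[\ell_T;\tau=T]\ge\mathbb E_0\big[(\sqrt{D^*}-\sqrt D)^2;\tau=T\big]+\mathbb P_{\pi_f}(\tau<T)-\mathbb P_{\pi^*}(\tau<T).$$
Adding the two parts and using (4), the right side of (9) is at least
$$h^2(\pi_f,\pi^*)-\beta\,\mathbb E_{\pi^*}[u_f(s_\tau);\tau<T].$$

It remains to change measure. On $\{t<\tau\}\in\mathcal H_t$ the likelihood ratio is $e^{\ell_t}\le K$. On $\{t\le\tau,\ t<T\}\in\mathcal H_t^-$ it is $e^{\ell_{t-1}}\le K$. Hence
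$$\mathbb E_{\pi^*}\sum_{t<\tau}\Delta_f\le K\,\mathbb E_{\pi_f}\sum_{t<T}(\Delta_f)_+,\qquad\mathbb E_{\pi^*}[u_f(s_\tau);\tau<T]\le K\,\mathbb E_{\pi_f}\sum_{t<T}u_f(s_t).$$
Substituting into (9) proves the lemma. ∎

*Proof of Theorem 3.* Let $\mathcal L_k$ be the loss of episode $k$. Given $\mathcal H_t$, the quantity $\hat\Delta_t(\theta_k)$ is an unbiased estimate of the residual. Jensen's inequality and Lemma F give
$$\mathbb E\mathcal L_k(\theta_k)\ge\mathbb EV^*(s_1)+\beta^{-1}\,\mathbb E\,h^2(\pi_k,\pi^*).$$

At $\theta^\circ$, the first term of (3) is at most $V^*(s_1)+\varepsilon_{\rm app}$. Each residual term has conditional mean at most $2\varepsilon_{\rm app}+v/\sqrt{n_{\mathcal S}}$. Each clipping term is at most $\varepsilon_{\rm app}$. Since $\mathbb E(T-1)\le H$,
$$\mathbb E\mathcal L_k(\theta^\circ)\le\mathbb EV^*(s_1)+KH\big(4\varepsilon_{\rm app}+v/\sqrt{n_{\mathcal S}}\big).$$

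The map $\theta\mapsto V_{Q_\theta}(s)$ is convex and $1$-Lipschitz. So $\mathcal L_k$ is convex, with subgradients $\nabla_k$ of norm at most $1+3K(T-1)\le4K(T-1)$. Since $\mathbb E(T-1)^2\le2H^2$, we have $\mathbb E\|\nabla_k\|^2\le32K^2H^2$.

Projected subgradient descent with step size $\lambda$ satisfies, for any sequence of convex losses (Zinkevich, 2003),
$$\sum_{k\le n}\big(\mathcal L_k(\theta_k)-\mathcal L_k(\theta^\circ)\big)\le\frac{B^2}{2\lambda}+\frac\lambda2\sum_{k\le n}\|\nabla_k\|^2.$$
For $\lambda=B/(6KH\sqrt n)$, the right side has expectation at most $6BKH\sqrt n$. Combining the three displays proves the theorem. ∎
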